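# Maximizing Weakly Submodular Functions under Partition Matroids and Matroid Unions: The Optimal Dependence on Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone function with submodularity ratio $\gamma$ can be maximized within a factor $1-e^{-\gamma}$ under one cardinality constraint. We study how much of this survives under many constraints, each of capacity at least $b$. The feasible sets form a partition matroid with all capacities at least $b$, or the $b$-fold union of an arbitrary matroid. The function is given by a value oracle and has ratio at least $\gamma$ on all sets.

We prove that the best approximation ratio of randomized algorithms with polynomially many queries is $\Theta(\gamma^{1+1/(b+1)})$, with absolute constants. In the transition regime we also find the leading constant: if $\gamma\to0$ and $b\sim\ln(1/\gamma)/(\tau-1-\ln\tau)$ for a fixed $\tau\in(0,1)$, the best ratio is $(\tau+o(1))\gamma$. Capacity $O_\varepsilon(\log(2/\gamma))$ suffices for the ratio $(1-\varepsilon)(1-e^{-\gamma})$, however many constraints there are. The algorithm runs in expected polynomial time, and the impossibility results are unconditional.

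## 1 Introduction

Many objectives in subset selection are monotone but not submodular. The submodularity ratio $\gamma$ measures how far they deviate. Under a cardinality constraint, both the greedy algorithm and Pareto optimization achieve the approximation ratio $1-e^{-\gamma}$ [2, 3], and this is optimal [4].

Do and Neumann [1] extended the analysis of the evolutionary algorithm GSEMO to partition matroids. For monotone functions they obtained $1-e^{-\gamma\bar d/d}$, where $\bar d$ is the smallest block capacity and $d$ is the sum of the capacities. This bound tends to zero as blocks are added, even if every block is large. It raises the question of how the achievable ratio depends on $\bar d$. We answer this question up to absolute constants, and asymptotically exactly in the range where the loss disappears.

### 1.1 Related work

Chen, Feldman and Karbasi [5] proved the ratio $(1+1/\gamma)^{-2}$ for every matroid. Fu et al. [6] recently improved it using a Poisson exchange process. These are the closest algorithmic results, and their guarantees for general matroids do not depend on capacities. Other guarantees use a second parameter of the objective [7, 8]. The worst case of the plain greedy algorithm is studied in [9, 10].

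Large capacities are known to help in other problems. Alon et al. [11] showed that prophet inequalities become nearly lossless on $b$-fold matroid unions, while large girth alone does not help. We take from them the use of matroid unions as the general form of large capacity.

Our fractional phase is continuous greedy [12] in its measured form [13]. The difficulty lies in rounding. The usual analyses of pipage rounding [12] and contention resolution [14] rely on submodularity. Without it, a rare violation of a constraint may carry much of the value.

### 1.2 Our contribution

Let $\rho(\gamma,b)$ be the best ratio attainable with polynomially many value queries under constraints of capacity $b$, as defined in Section 2. Put
$$I(\tau)=\tau-1-\ln\tau .$$
We prove three results.

- For all $\gamma$ and $b$, we have $\frac1{2000}\gamma^{1+1/(b+1)}\le\rho(\gamma,b)\le160\,\gamma^{1+1/(b+1)}$ (Theorems 1 and 3).
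- Capacity $\max\{b_0(\varepsilon),\,2\varepsilon^{-2}\ln(1/\gamma)\}$ suffices for the ratio $(1-2\varepsilon)(1-e^{-\gamma})$ (Theorem 2).
- If $\gamma\to0$ and $bI(\tau)/\ln(1/\gamma)\to1$ for a fixed $\tau\in(0,1)$, then $\rho(\gamma,b)/\gamma\to\tau$ (Theorem 4).

By the upper bound at $b=1$, every guarantee that depends only on $\gamma$ is $O(\gamma^{3/2})$. For each $b\ge2$, our algorithm therefore improves on [5, 6] by an unbounded factor as $\gamma\to0$. We have not optimized the absolute constants.

Our setting differs from [1] in two ways. We require the submodularity ratio on all sets, whereas [1] needs it only on small ones. Our algorithm is also not evolutionary, and it evaluates infeasible sets. The impossibility results hold for all algorithms, including GSEMO.

The main tool is a new rounding procedure. It inserts one greedy element and then samples only the fractional mass that this element displaces. The sampled elements displace further mass, so a subcritical branching process results. Outcomes that violate the constraint are rejected, and the gain of the greedy element pays for the rejections.

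Section 2 gives the definitions and the algorithm. Section 3 proves the guarantees, and Section 4 constructs the hard instances.

## 2 Preliminaries

### 2.1 Problem definition

Let $|V|=n$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone with $f(\emptyset)=0$. Write $f(L\mid X)=f(X\cup L)-f(X)$.

**Definition 1.** The function $f$ has submodularity ratio at least $\gamma\in(0,1]$ if
$$\sum_{v\in L}f(v\mid X)\ \ge\ \gamma f(L\mid X)\qquad\text{for all }X,L\subseteq V. \tag{1}$$

**Definition 2.** A constraint has *capacity $b$*, for an integer $b\ge1$, if it has one of the following forms.

- It is a partition matroid, $|X\cap B_i|\le d_i$ for $i=1,\dots,k$, with $\bar d=\min_i d_i\ge b$.
- It requires $X$ to be a union of $b$ independent sets of a loopless matroid $M$, which is given by an independence oracle.

A partition matroid with all $d_i=b$ has both forms. We denote an optimal feasible set by $OPT$. The number $\rho(\gamma,b)$ is the supremum of the ratios $\mathbb E f(X)/f(OPT)$ that a randomized algorithm can guarantee on all such instances with an expected polynomial number of value queries. Algorithms know $\gamma$ and $b$. We may assume that no capacity exceeds $n$.

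We identify multisets with non-negative integer vectors and call their members *points*. The value of $f$ on a multiset is its value on the support, so (1) also holds for multisets. We write $e_v$ for a unit vector, $x(A)=\sum_{v\in A}x_v$, and $|x|=x(V)$. For $y\ge0$, the random multiset $\Pi(y)$ has independent Poisson coordinates with means $y_v$.

Let $r$ be the rank function of $M$. For a flat $F$ put
$$r_F(A)=r(A\cup F)-r(F),\qquad P_F=\{x\ge0:\ x(A)\le r_F(A)\text{ for all }A\subseteq V\},$$
and let $P=P_\emptyset$. Vectors in $P_F$ vanish on $F$. We use three standard facts [15, Chapters 42, 44, 45], in which $c$ is a positive integer.

- **(P1)** A set is a union of $b$ independent sets exactly when its indicator vector lies in $bP$. Membership in $bP_F$ can be tested in polynomial time.
- **(P2)** For $y\ge0$, all maximal vectors of $\{x\in cP_F:x\le y\}$ have the same sum. Any vector of this set can be extended to a maximal one in polynomial time.
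- **(P3)** For $J\in cP_F$, the *tight* sets, those with $J(A)=c\,r_F(A)$, are closed under union. The largest one, $\operatorname{sat}_F(J)$, is a flat containing $F$ and is computable in polynomial time.

### 2.2 Algorithm description

The algorithm has a parameter $\tau\in(0,1)$. It first finds a convex combination $x$ of feasible sets for which $\mathbb Ef(\Pi(\tau x))$ is large, and then rounds it. We describe the rounding for a $b$-fold union, where $x\in bP$. Partition matroids will be rounded one block at a time.

Put
$$c=\max\{1,\lfloor\sqrt\tau\,b\rfloor\},\qquad\sigma=\tau b/c .$$
We speak of the *sparse case* if $\tau b^2<1$, and of the *dense case* otherwise. In the sparse case $c=1$. In the dense case $c\le b-1$.

A *state* $(F,K,J,z)$ consists of a flat $F$, multisets $K,J$ and a vector $z\ge0$ such that
$$\operatorname{supp}K\subseteq F,\qquad K\in bP,\qquad J+z\in cP_F,\qquad\operatorname{sat}_F(J)=F. \tag{2}$$
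With $R=\Pi(\sigma z)$, the *value* of the state is $\Phi=\mathbb Ef(K+J+R)$. The initial state is $(\emptyset,0,0,cx/b)$, and its value is $\mathbb Ef(\Pi(\tau x))$.

A *class* is a parallel class of $M/F$. For $v\in\operatorname{supp}z$ define
$$m(v)=\begin{cases}\mathbb E\,f(v\mid K+J+R)&\text{in the dense case},\\[2pt] \mathbb E\big[f(v\mid K+J+R)\,\mathbf 1\{R\text{ misses the class of }v\}\big]&\text{in the sparse case}.\end{cases}$$

**Algorithm 1 (rounding).** While $z\ne0$, perform the following round.

1. Choose $u\in\operatorname{supp}z$ maximizing $m(u)$. Set $J'=J$, $z'=z$ and $L=0$, and put $u$ in an empty queue.
2. While the queue is non-empty, remove its first point $v$. If $v\notin\operatorname{sat}_F(J')$, do the following:
   - Find $p$ with $0\le p\le z'$, $|p|\le1$ and $J'+e_v+z'-p\in cP_F$.
   - Replace $J'$ by $J'+e_v$ and $z'$ by $z'-p$.
   - Draw $\Pi(\sigma p)$, and add its points to $L$ and to the queue.
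3. Set $Y=J+L+e_u$. In the sparse case, omit $e_u$ if $L$ meets the class of $u$.
4. If $Y\notin bP_F$, *reject* the round and keep the old state. Otherwise put $F'=\operatorname{sat}_F(J')$ and move to $(F',\,K+Y|_{F'},\,Y|_{V\setminus F'},\,z')$.

When $z=0$, return the support of $K+J$.

We assume that Poisson variables can be sampled exactly. Expectations are estimated by sampling. By (1), $f(V)\le nf(OPT)/\gamma$, so polynomially many samples give any inverse polynomial accuracy relative to $f(OPT)$. In the proofs below these errors add up over polynomially many steps. We account for them by one term $\xi f(OPT)$, and "polynomial" refers to $n$, $1/\gamma$ and $1/\xi$.

## 3 Approximation guarantees

We start with the standard fractional phase.

**Lemma 1.** In polynomial time one can find a convex combination $x$ of feasible sets with $\mathbb Ef(\Pi(\tau x))\ge(1-e^{-\gamma\tau}-\xi)f(OPT)$.

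*Proof.* Let $G(y)=\mathbb Ef(\Pi(y))$ and $\eta=\tau/Q$. Start at $y=0$. In each of $Q$ steps, add $\eta\mathbf 1_A$ to $y$, where $A$ is a feasible set of maximum weight for the weights $\mathbb Ef(v\mid\Pi(y))$.

By (1), the weight of $A$ is at least $\gamma(f(OPT)-G(y))$. For each $v\in A$, the multiset $\Pi(\eta\mathbf 1_A)$ equals $e_v$ with probability at least $\eta e^{-\eta n}$. Monotonicity then gives
$$G(y+\eta\mathbf 1_A)-G(y)\ge\eta e^{-\eta n}\gamma\,(f(OPT)-G(y)).$$
After $Q$ steps, $G(y)\ge(1-e^{-\gamma\tau}-n/Q)f(OPT)$. Take $Q=\lceil2n/\xi\rceil$ and $x=y/\tau$. ∎

**Lemma 2.** Algorithm 1 is well defined and preserves (2). It accepts at most $bn$ rounds, and its output is a union of $b$ independent sets.

*Proof.* Suppose that $J'+z'\in cP_F$ and $v\notin\operatorname{sat}_F(J')$. By integrality, $J'+e_v\in cP_F$. Extend $J'+e_v$ to a maximal vector of $cP_F$ below $J'+e_v+z'$. By (P2), its sum is at least $|J'+z'|$. This yields the vector $p$ in Step 2.

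Tight sets stay tight as $J'$ grows, so every point of $L$ that is not inserted into $J'$ lies in $F'$. If $c=1$, every inserted point also lies in $F'$. In both cases $Y$ and $J'$ agree outside $F'$. For every $A$,
$$(J'+z')(A\setminus F')\le c\,r_F(A\cup F')-c\,r_F(F')=c\,r_{F'}(A),$$
and $z'$ vanishes on $F'$. If $A$ is tight for the new multiset $Y|_{V\setminus F'}$, then $A\cup F'$ is tight for $J'$, so $A\subseteq F'$. This proves the last two conditions in (2).

For any $Z\in bP_F$, submodularity of $r$ gives
$$(K+Z)(A)\le b\,r(A\cap F)+b\,r_F(A)\le b\,r(A).$$
Taking $Z=Y|_{F'}$ proves the rest of (2). Taking $Z=J$ proves that the output is feasible.

Finally, $c\,r_F(V)-|J|$ lies between $0$ and $bn$. An accepted round decreases it by $|J'|-|J|\ge1$. ∎

For a round, put $\ell=|L|+1$ and define its *cost* by
$$w=\ell\ \text{ in the dense case},\qquad w=(1+\sigma)\ell e^{\sigma\ell}\ \text{ in the sparse case}.$$
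Call $\tau$ *safe* for $(\gamma,b)$ if $\mathbb E[w\,\mathbf 1_{\rm reject}]\le\gamma$ for every matroid, every state and every $u\in\operatorname{supp}z$. Safety does not involve $f$.

**Lemma 3.** If $\tau$ is safe, Algorithm 1 runs in expected polynomial time and returns $X$ with $\mathbb Ef(X)\ge\mathbb Ef(\Pi(\tau x))-\xi f(OPT)$.

*Proof.* Fix a state and let $m^*=\max_v m(v)$. For each outcome of Steps 2 and 3, accepted or not, let $\Phi'=\mathbb Ef(K+Y+\Pi(\sigma z'))$, where the expectation is over the last term only.

Each draw splits a Poisson multiset into two independent Poisson multisets and reveals one of them. Hence $L+\Pi(\sigma z')$ has the law of $R$. In the sparse case $z'$ vanishes on the class of $u$, so $L$ misses that class exactly when this copy of $R$ does. In both cases we obtain
$$\mathbb E\Phi'=\Phi+m(u). \tag{3}$$

We claim that every outcome satisfies
$$\Phi'-\Phi\le wm^*/\gamma. \tag{4}$$
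Fix $L$, write $S=K+J$, and let $R$ be a fresh sample of $\Pi(\sigma z)$. By monotonicity, $\Phi'\le\mathbb Ef(S+L+e_u+R)$. In the dense case, (4) follows by applying (1) at $S+R$.

In the sparse case, let $U$ be the union of the classes that meet $L+e_u$. Each class has $z$-mass at most $1$, so $z(U)\le\ell$. Split $R$ into its independent parts $R_U$ on $U$ and $R_0$ outside $U$. For $v\in U\cap\operatorname{supp}z$,
$$m^*\ge m(v)\ge\Pr[R_U=0]\;\mathbb Ef(v\mid S+R_0)\ge e^{-\sigma\ell}\,\mathbb Ef(v\mid S+R_0).$$
Apply (1) at $S+R_0$ to the multiset $L+e_u+R_U$. This multiset is independent of $R_0$ and has expected size at most $(1+\sigma)\ell$. Since $\mathbb Ef(S+R_0)\le\Phi$, we obtain (4).

By (3), (4) and safety, the expected change of the value in a round is
$$\mathbb E[(\Phi'-\Phi)\mathbf 1_{\rm accept}]=m(u)-\mathbb E[(\Phi'-\Phi)\mathbf 1_{\rm reject}]\ge m(u)-m^* .$$
The right side is zero up to the sampling error.

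A rejected round has $L\ne0$ and thus $w\ge2$. Each round is therefore accepted with probability at least $1/2$, and the expected number of rounds is at most $2bn$. The values are bounded and the final value is $f(X)$, so optional stopping completes the proof. ∎

It remains to find safe values of $\tau$.

**Lemma 4.**

(a) Every positive $\tau\le\gamma^{1/(b+1)}/1000$ is safe.

(b) For $0<\tau<\tau^*<1$ there is $b_0=b_0(\tau,\tau^*)$ such that $\tau$ is safe whenever $b\ge b_0$ and $bI(\tau^*)\ge\ln(1/\gamma)$.

*Proof.* In all uses below $\sigma<1$. Given the past, each point removed from the queue produces a Poisson number of new points with mean at most $\sigma$. If $|L|\ge t$, then the first $t$ removed points produce at least $t$ new ones. The Chernoff bound gives
$$\Pr[|L|\ge t]\le\Pr[\operatorname{Poi}(\sigma t)\ge t]\le e^{-tI(\sigma)}\le(e\sigma)^t. \tag{5}$$
Also $\mathbb E|L|\le\sigma(1+\mathbb E|L|)$, so $\mathbb E|L|\le\sigma/(1-\sigma)$.

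We realize each draw as a Poisson process on a unit time interval, so that the points of $L$ arrive one at a time. Throughout, $z$ is the vector at the start of the round.

*The sparse case of (a).* Here $\sigma=\tau b\le\sqrt\tau<1/30$, so $w\le2^{|L|+1}$. We have $J=0$, since for $c=1$ any point of $J$ would form a tight set.

Suppose that $|L|<2b$ and no class contains more than $b$ points of $L$. By Step 3, $Y$ has at most $b$ points in each class and at most $2b$ points in total. Then $Y\in bP_F$ and the round is accepted.

When a point arrives, at least $b$ more points of its class follow with conditional probability at most $\Pr[\operatorname{Poi}(\sigma)\ge b]\le\sigma^b/b!$. Some class therefore receives more than $b$ points with probability at most $2\sigma^{b+1}/b!$. With (5), this gives
$$\mathbb E[w\mathbf 1_{\rm reject}]\le4(2e\sigma)^{2b}+2\cdot4^b\,\sigma^{b+1}/b!.$$
Since $\tau b^2<1$, we have $\sigma^{2b}\le b^2\tau^{b+1}$. Moreover, $\sigma^{b+1}/b!\le be^b\tau^{b+1}$. The right side is thus at most
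$$6b^2\,30^b\,\tau^{b+1}\le(90\tau)^{b+1}\le\gamma .$$

*A bound for the dense case.* If the round is rejected, some flat $A\supsetneq F$ has $Y(A)\ge b\,r_F(A)+1$. Since $J(A)\le c\,r_F(A)-z(A)$, it follows that
$$L(A)\ge(b-c)\,r_F(A)+z(A). \tag{6}$$
In particular $L(A)\ge1$. Replace $A$ by the flat spanned by $F$ and the points of $L$ in $A$. This preserves (6).

Let $j=r_F(A)\ge1$. Call a point of $L$ in $A$ a *pivot* if it is not spanned by $F$ and the earlier points of $L$ in $A$. There are exactly $j$ pivots.

Now fix $j$ arrival indices in advance, and mark the points that arrive with these indices. Let $N$ count the points that arrive inside the span of $F$ and the previously marked points. Let $W$ be the total intensity of such arrivals, that is, the compensator of $N$. For $\lambda=\ln(1/\tau)$, the exponential supermartingale of a counting process gives
$$\mathbb E\exp\big(\lambda N-(e^\lambda-1)W\big)\le1 .$$
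If the marked points are the pivots of a flat $A$ as above, then
$$N\ge(b-c-1)j+z(A),\qquad W\le\sigma z(A),\qquad0\le z(A)\le cj .$$
The resulting lower bound on $\lambda N-(e^\lambda-1)W$ is affine in $z(A)$, so it suffices to check the two endpoints.

- At $z(A)=cj$ it equals $j[\lambda(b-1)-(1-\tau)b]=j[bI(\tau)-\lambda]$.
- At $z(A)=0$ it equals $j\lambda(b-c-1)$. This is no smaller, because $\lambda c\le b\sqrt\tau\ln(1/\tau)\le(1-\tau)b$.

By Markov's inequality, the marked points are the pivots of such a flat with probability at most $q^j$, where $q=e^{-bI(\tau)}/\tau\le b^2e^{-bI(\tau)}$.

If $|L|<b^2$, there are at most $b^{2j}$ choices of the $j$ indices. A union bound gives $\Pr[\text{reject},\,|L|<b^2]\le2b^2q$, a bound that is trivial when $b^2q>1/2$. Together with (5), we obtain
$$\mathbb E[w\mathbf 1_{\rm reject}]\le2b^6e^{-bI(\tau)}+\sum_{t\ge b^2}(t+1)e^{-tI(\sigma)}. \tag{7}$$

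*The dense case of (a).* Here $b\ge32$ and $\sigma\le2\sqrt\tau$. The first term of (7) is at most $2b^8e^b\tau^{b+1}\le(120\tau)^{b+1}$. The second is at most
$$\sum_{t\ge2b+2}(4e\sqrt\tau)^t\le2(120\tau)^{b+1}.$$
Their sum is at most $\gamma$.

*Part (b).* For fixed $\tau$ and large $b$ we are in the dense case, and $\sigma\to\sqrt\tau<1$. So (7) is at most $2b^6e^{-bI(\tau)}+e^{-\Omega(b^2)}$. Since $I(\tau)>I(\tau^*)$, this is at most $e^{-bI(\tau^*)}\le\gamma$ once $b$ is large enough. ∎

**Theorem 1.** For a monotone function satisfying (1) and a constraint of capacity $b$, one can find in expected polynomial time a feasible set $X$ with
$$\mathbb Ef(X)\ge\tfrac1{2000}\,\gamma^{1+1/(b+1)}f(OPT).$$

*Proof.* Let $\tau=\gamma^{1/(b+1)}/1000$. For a $b$-fold union, Lemmas 1, 3 and 4(a) give the ratio $1-e^{-\gamma\tau}-2\xi$. With $\xi=\gamma\tau/10$, this is at least $\gamma\tau/2$.

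For a partition matroid, compute $x$ by Lemma 1 and round the blocks in turn. The constraint on $B_i$ is the $d_i$-fold union of a matroid of rank one, and $\tau$ is safe for $(\gamma,d_i)$ because $d_i\ge b$.

When rounding $B_i$, use the objective $X\mapsto\mathbb Ef(X+Z)$. Here $Z$ consists of the sets chosen in earlier blocks and an independent sample of $\Pi(\tau x)$ on the later blocks. This objective is monotone, satisfies (1), and can be estimated by sampling. These are the only properties used in Lemma 3, which we apply with error $\xi/k$ in each block. ∎

**Theorem 2.** For all $\tau,\varepsilon\in(0,1)$ there is $b_0=b_0(\tau,\varepsilon)$ with the following property. Let $f$ be monotone and satisfy (1), and let the constraint have capacity
$$b\ge\max\{b_0,\ \ln(1/\gamma)/I(\tau)\}.$$
Then one can find in expected polynomial time a feasible set $X$ with $\mathbb Ef(X)\ge(1-\varepsilon)(1-e^{-\gamma\tau})f(OPT)$.

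*Proof.* By Lemma 4(b), the value $\tau'=(1-\varepsilon/2)\tau$ is safe for $b$ and for every larger capacity. The proof of Theorem 1 then gives the ratio $1-e^{-\gamma\tau'}-2\xi$. By concavity, $1-e^{-\gamma\tau'}\ge(1-\varepsilon/2)(1-e^{-\gamma\tau})$. Take $\xi=\varepsilon\gamma\tau/8$. ∎

Choosing $\tau=1-\varepsilon$ and using $I(1-\varepsilon)\ge\varepsilon^2/2$ gives the form stated in the introduction. The guarantee does not depend on the number of blocks, and it approaches the optimal ratio for a single cardinality constraint.

## 4 Hard instances

We use $k$ blocks of capacity $b$ and put $d=kb$. The parameters $\gamma$ and $b$ stay fixed while $k\to\infty$. The objective will hide an optimal solution behind a function that depends only on the number of chosen elements in each block.

For $h:\mathbb Z_{\ge0}^k\to\mathbb R$, write $\Delta_ih(a)=h(a+e_i)-h(a)$. Call $h$ an *$(H,\Lambda)$-clock* if $h(0)=0$, $h(b,\dots,b)\le H$, and for all $a$ and $i$,
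$$0\le\Delta_ih(a)\le\Lambda/d,\qquad b\sum_{l=1}^k\Delta_lh(a)\ge1. \tag{8}$$
These conditions force $\Lambda\ge1$. For example, $|a|/d$ is a $(1,1)$-clock.

**Lemma 5.** Let $\gamma\le1/2$ and $0<\eta\le1/4$. Suppose that $(H,\Lambda)$-clocks exist for all large $k$. Then
$$\rho(\gamma,b)\le\frac{\gamma H}{1-2\eta}+\frac{3\gamma^2\Lambda}{\eta}.$$
Exceeding this ratio by any constant requires $2^{\Omega(n)}$ queries, even for partition matroids with all capacities equal to $b$.

*Proof.* Give each block $\nu=\lceil2b/\gamma^2\rceil$ elements. Let $O$ contain $b$ uniformly random elements from each block. Put $\mu=3\gamma^2\Lambda/\eta$, $\zeta_0=\eta/\Lambda$, and
$$\psi(\zeta)=\max\Big\{0,\ 1-\Big(\frac{1-\zeta}{1-\zeta_0}\Big)^{\gamma}\Big\}.$$
The shape $1-(1-\zeta)^\gamma$ comes from the sampling bound in [5, Lemma 2.3]. With $a(X)=(|X\cap B_i|)_i$, define
$$g(X)=\frac{\gamma}{1-2\eta}\,h(a(X))+\mu\frac{|X|}{d}+\psi\Big(\frac{|X\cap O|}{d}\Big),\qquad f_O=\min\{1,g\}.$$
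The function $f_O$ is monotone, with $f_O(\emptyset)=0$ and $f_O(O)=1$.

*The function $g$ satisfies (1).* Take disjoint sets $X$ and $L$. The second term of $g$ satisfies (1) with surplus
$$(1-\gamma)\mu\frac{|L|}{d}\ \ge\ \gamma\Big(2\gamma\Lambda+\frac{\gamma\Lambda}{\eta}\Big)\frac{|L|}{d}. \tag{9}$$
Adding $L$ increases the first term by at most $2\gamma\Lambda|L|/d$, which the first summand in (9) covers. It remains to cover $\gamma$ times the increase of $\psi$. Put $\zeta=|X\cap O|/d$ and $\zeta'=|(X\cup L)\cap O|/d$.

- Suppose $\zeta'\le1-\zeta_0$. On $[0,1-\zeta_0]$ the slope of $\psi$ is at most $\gamma/\zeta_0=\gamma\Lambda/\eta$. The second summand in (9) suffices.
- Suppose $\zeta\ge\zeta_0$, and let $t=|O\setminus X|$, which we may take to be positive. In this range $\psi=1-\kappa t^\gamma$ for a constant $\kappa>0$. One new element of $O$ gains at least $\kappa\gamma t^{\gamma-1}$, and $l$ new elements together gain at most $\kappa lt^{\gamma-1}$. So this term satisfies (1) by itself.
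- Otherwise, $L$ contains all but at most $2\zeta_0d$ elements of $O$. By (8), the marginals of $h$ over $L\cap O$ sum to at least $1-2\zeta_0\Lambda=1-2\eta$. The marginals of the first term thus sum to at least $\gamma$, while $\psi$ increases by at most $1$.

Truncation at $1$ preserves (1). If adding a single $v\in L$ reaches the value $1$, its marginal equals the entire gain. Otherwise the marginals are unchanged, and the gain can only decrease.

*The set $O$ is hidden.* Define $f_0$ in the same way, but without $\psi$. Then $f_O(X)\ne f_0(X)$ requires $|X|<d/\mu$ and $|X\cap O|\ge j$, where $j=\lceil\zeta_0d\rceil$. For a fixed $X$ of size less than $d/\mu$, this has probability at most
$$\binom{|X|}{j}\Big(\frac b\nu\Big)^j\le\Big(\frac{eb}{\mu\zeta_0\nu}\Big)^j\le\Big(\frac e6\Big)^j\le2^{-\zeta_0d}.$$
Run an algorithm with at most $2^{\zeta_0d/2}$ queries on $f_0$, counting its output as a query. With probability $1-o(1)$, it behaves identically on $f_O$. Every feasible set has $f_0$-value at most $\gamma H/(1-2\eta)+\mu$. Averaging over $O$ proves the claim. Markov's inequality extends it to a bound on the expected number of queries. ∎

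We now need a clock that stays small on feasible sets. Ours measures how long a stream of Poisson arrivals would take to produce a prescribed amount of overflow.

**Lemma 6.** Let $0<\tau<1$ and $0<\eta\le1/4$. For all large $k$ there is a clock with
$$H=(1+\eta)\tau,\qquad\Lambda=11\,b^{3/2}e^{bI(\tau)}.$$

*Proof.* Let $N_s$ be a Poisson process of rate $b$. Write $\bar a_i=\min\{a_i,b\}$, and put
$$U(s,a)=\frac1k\sum_i\mathbb E(\bar a_i+N_s-b)^+,\qquad\delta=\mathbb E(N_\tau-b)^+,\qquad\Lambda_0=\tau b/\delta .$$
The function $U$ is continuous and strictly increasing in $s$, with $U(0,a)=0$ and $U(\tau,a)\ge\delta$. So there is a unique $s(a)\in(0,\tau]$ with $U(s(a),a)=\delta$. It is non-increasing in $a$, and $s(0)=\tau$. Define
$$h(a)=(1+\eta)\Big[\tau-s(a)+\frac{\Lambda_0}{d}\sum_i(a_i-b)^+\Big].$$
Then $h$ is non-decreasing, $h(0)=0$, and $h(b,\dots,b)\le(1+\eta)\tau$.

Let $\pi_i=\Pr[\bar a_i+N_{s(a)}\ge b]$. Once the count has reached $b$, the expected number of further arrivals up to time $s(a)$ is at most $\tau b$. Hence $\mathbb E(\bar a_i+N_{s(a)}-b)^+\le\tau b\,\pi_i$, which gives
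$$\sum_l\pi_l\ge k/\Lambda_0. \tag{10}$$

At $s=s(a)$ we have $\partial_sU=\frac bk\sum_l\pi_l>0$. Increasing a coordinate $a_i<b$ by one increases $U$ by $\pi_i/k$.

The function $U$ is linear in the normalized histogram of $\bar a$, which ranges over a compact simplex independent of $k$. By the implicit function theorem, $s$ is a continuously differentiable function of this histogram. Uniformly in $a$ and $i$, we therefore have
$$\frac{\Delta_ih(a)}{1+\eta}=\begin{cases}\dfrac{\pi_i}{b\sum_l\pi_l}+o(1/k)&\text{if }a_i<b,\\[8pt] \Lambda_0/d&\text{if }a_i\ge b.\end{cases}$$
By (10), $\pi_i/(b\sum_l\pi_l)\le\Lambda_0/d$ for every $i$. For large $k$ it follows that $\Delta_ih\le2\Lambda_0/d$ and $b\sum_i\Delta_ih\ge(1+\eta)(1-o(1))\ge1$.

Finally, $b!\le e\sqrt b\,(b/e)^b$ gives
$$\delta\ge\Pr[N_\tau=b+1]\ge\frac{\tau b}{b+1}\cdot\frac{e^{-bI(\tau)}}{e\sqrt b}.$$
Thus $2\Lambda_0\le4e\,b^{3/2}e^{bI(\tau)}\le\Lambda$. ∎

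**Theorem 3.** For all $\gamma\in(0,1]$ and $b\ge1$,
$$\rho(\gamma,b)\le160\,\gamma^{1+1/(b+1)}.$$
This holds already for partition matroids with all capacities equal to $b$.

*Proof.* Put $t=\gamma^{1/(b+1)}$. If $\gamma>1/2$, the claimed bound exceeds $1$. Otherwise we use Lemma 5 with $\eta=1/4$, which gives $\rho(\gamma,b)\le2\gamma H+12\gamma^2\Lambda$.

If $t>1/2$, the clock $|a|/d$ yields $\rho(\gamma,b)\le8\gamma\le16\gamma t$.

If $t\le1/2$, apply Lemma 6 with $\tau=t$. Then $H=5t/4$ and
$$\Lambda\le11\,b^{3/2}e^{-b/2}\,t^{-b}\le13\,t^{-b}.$$
Since $\gamma t^{-b}=t$, we obtain $\rho(\gamma,b)\le(2.5+156)\gamma t$. ∎

Theorems 1 and 3 show that a ratio linear in $\gamma$ is attainable exactly when $b=\Omega(\log(1/\gamma))$. At this scale, our two bounds have the same leading constant.

**Theorem 4.** Fix $\tau\in(0,1)$. If $\gamma\to0$ and $b=b(\gamma)$ satisfies $bI(\tau)/\ln(1/\gamma)\to1$, then
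$$\rho(\gamma,b)=(\tau+o(1))\,\gamma .$$
The same holds for partition matroids alone and for $b$-fold unions alone.

*Proof.* The function $I$ is strictly decreasing on $(0,1)$. For fixed $\tau'<\tau$, we eventually have $bI(\tau')\ge\ln(1/\gamma)$, and $b\to\infty$. Theorem 2 gives $\liminf\rho(\gamma,b)/\gamma\ge\tau'$.

For fixed $\tau''\in(\tau,1)$, the clock of Lemma 6 satisfies
$$\gamma\Lambda=11\,\gamma\,b^{3/2}e^{bI(\tau'')}=\gamma^{\,1-I(\tau'')/I(\tau)+o(1)}\to0 .$$
Lemma 5 gives $\limsup\rho(\gamma,b)/\gamma\le(1+\eta)\tau''/(1-2\eta)$. Now let $\eta\to0$ and $\tau',\tau''\to\tau$. The algorithm handles both classes of constraints, and the hard instances belong to both. ∎

For partition matroids, a large $\bar d$ means that every small set is feasible. For general matroids this property alone gives no advantage. Take the hard instances with $b=1$, fix an integer $j$, and allow every set that becomes feasible after deleting at most $j$ elements. The result is a matroid in which all sets of size $j+1$ are independent. The marginals of $f_0$ are $O(1/d)$, so the bound of Lemma 5 is unchanged as $k\to\infty$.

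## 5 Conclusion

We determined how capacity affects the maximization of monotone functions with submodularity ratio $\gamma$ on all sets, under partition matroids and matroid unions. The optimal ratio is $\Theta(\gamma^{1+1/(b+1)})$. As $\gamma\to0$, the transition to the cardinality bound occurs at capacities of order $\log(1/\gamma)$ and follows the equation $b(\tau-1-\ln\tau)=\ln(1/\gamma)$.

Our bounds do not give the leading constant for fixed $b$. They also leave open whether a simple multi-objective evolutionary algorithm attains the same ratios.
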